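# A Decentralized Policy with Square-Root Regret for Mobile Multi-Agent Bandits with Arbitrary Rewards: Minimax Rates for Every Spatial Graph, Team Size and Communication Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ mobile agents collects rewards from $K$ options located on the vertices of a connected graph of diameter $D$. In each step an agent may cross one edge and read the latest option and reward of at most $\gamma$ other agents. Rewards may vary arbitrarily in time, and reward lost during travel counts as regret. We determine the minimax regret per agent over $T$ steps, up to logarithmic factors, for every graph and all $N$, $\gamma$ and $T$. Without communication it is $\sqrt{KT}+(\alpha-1)^{1/3}T^{2/3}$, where $\alpha$ is the independence number of the graph. As soon as $N\ge2$ and $\gamma\ge1$, it is $\sqrt{(D+K/N)T}$. Both rates are capped at $T$. Thus two agents, each paying for its own exploration and travel, escape the $T^{2/3}$ barrier that movement imposes on a single learner. Moreover, one in-neighbor per step is as good as complete communication. We also give a two-agent policy that has square-root regret on all reward sequences and logarithmic regret when one option is best by a fixed margin.

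## I. Introduction

Pankayaraj, Maithripala and Berg [1] introduced a multi-armed bandit (MAB) problem for teams of robots. The options lie on a spatial graph, agents walk along its edges, and each agent chooses a few others whose latest measurements it receives. They ask how performance depends on the number of agents, the number of in-neighbors and mobility. They allow non-stationary rewards provided that one option remains best by a fixed margin, and they bound the number of suboptimal samples logarithmically. Here we answer their question in the minimax sense, with no margin assumption and with travel included in the regret.

For one agent that can jump freely between options, the optimal regret is logarithmic for stationary rewards [2] and of order $\sqrt T$ for arbitrary rewards [3]. Costly movement changes the second rate. With a unit cost per switch the regret is $\widetilde\Theta(K^{1/3}T^{2/3})$ [4], [5], where a tilde hides logarithmic factors. The exact logarithmic factor was recently found in [6]. The exponent $2/3$ persists for metric movement costs [7]. A learner that attains this rate must also lose $\widetilde\Omega(\min\{\Delta^{-2},K^{1/3}T^{2/3}\})$ on some non-stationary sequences with margin $\Delta$ [8].

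Stationary bandits on a spatial graph are treated in [9] for one agent and in [10] for a coordinated team. Cooperation without motion constraints is studied in [11], [12] for arbitrary rewards and in [13] for stationary rewards. In [11], [12] it improves the coefficient of $\sqrt T$ and leaves the exponent unchanged. The closest result to ours is that of Shi, Lin and Jiao [14], who obtain $O(\sqrt T)$ regret with switching costs for a learner holding two arms at once. That learner pays the loss of only one of its arms and alternates between them for free. A team has neither privilege: an agent that watches a poor option earns the poor reward, and joining its partner takes time.

In this paper we show that the minimax regret per agent is, up to logarithmic factors and a cap at $T$,

$$
\begin{cases}
\sqrt{(D+K/N)\,T}, & N\ge2\text{ and }\gamma\ge1,\\[2pt]
\sqrt{KT}+(\alpha-1)^{1/3}T^{2/3}, & N=1\text{ or }\gamma=0.
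\end{cases}
$$

The first line is the main result. To our knowledge, no rate with an exponent below $2/3$ was known for a team, even on a path with three vertices. The result says that two agents on any connected graph do about as well as one agent with no motion constraint. The policy uses private randomness and only the messages permitted in [1].

The mechanism is as follows. An agent that moves rarely obtains reward estimates with large variance. Two agents measure a difference of rewards, and the square of this difference is large only when one agent has been better placed for a long time. The pair can profit from exactly that event, by sending the other agent to join it. We show that the profit can be made to pay for the variance, although the difference is no longer observed after the move. The proof uses the pathwise form of Doob's inequality from [15]. A related cancellation of variance appears in [16], for a learner that may probe several arms before choosing one.

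Section II states the problem and the two-agent comparison lemma. Section III gives the policies and their regret bounds. Section IV evaluates the bounds on several graphs. All proofs are in the appendix.

## II. The Mobile Multi-Agent Bandit Problem with Arbitrary Rewards

Throughout, $c$ and $C$ denote positive universal constants, logarithms are natural, and $T\ge3$.

**Assumption 1.**

(a) The options are the $K\ge2$ vertices of a connected undirected graph $\mathcal G^o$, with distance $d$, diameter $D$ and independence number $\alpha$. Every agent knows $\mathcal G^o$, $N$, $T$, its own index and its own position.

(b) The rewards $X_i^t\in[0,1]$ are arbitrary and are fixed before play begins.

By conditioning, our upper bounds also hold for any $[0,1]$-valued reward process that is unaffected by the agents. We set $X_i^t=0$ for $t>T$.

At step $t$, agent $j$ chooses three things:

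- a vertex $n_j^t$ equal or adjacent to $n_j^{t-1}$;
- whether to sample it ($\varphi_j^t=n_j^t$) or to refrain ($\varphi_j^t=\varnothing$);
- a set $\mathcal N_j^t$ consisting of itself and at most $\gamma$ other agents.

It earns $X^t_{\varphi_j^t}$, where $X^t_\varnothing=0$, and observes $(\varphi_k^t,X^t_{\varphi_k^t})$ for $k\in\mathcal N_j^t$. In a *decentralized policy* these choices depend only on the agent's earlier observations and private randomness. This is the protocol of [1].

**Definition 1.** The regret of agent $j$ and the minimax regret are

$$
R_j(T)=\max_i\sum_{t=1}^TX_i^t-\mathbb E\sum_{t=1}^TX^t_{\varphi_j^t},
\qquad
R^*(T)=\inf\,\sup\,\max_jR_j(T).
$$

The infimum is over decentralized policies. The supremum is over rewards and starting positions.

As an example, take a path with three vertices whose middle vertex pays nothing. A lone agent loses a step whenever it changes ends, which leads to the $T^{2/3}$ rate. Two agents can watch both ends, but then one of them earns the worse reward. If they gather at one end, they see nothing of the other. The next routine handles this conflict.

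**Definition 2 (Comparison).** Two agents stand at $x$ and $y$ in the first step of a window whose steps are numbered $s=1,\dots,h$. They always sample and read each other. Put

$$
\delta_s=X_x^s-X_y^s,\qquad S_s=\sum_{r\le s}\delta_r,\qquad S_s^+=\max_{0\le r\le s}S_r,\qquad S_s^-=\min_{0\le r\le s}S_r,
$$

$$
\beta_s=\frac{4S_s-S_s^+-S_s^-}{8h},\qquad q_s=1-\sum_{1\le r<s}|\beta_r-\beta_{r-1}|.
$$

After step $s<h$, if nobody has left yet, the agent with the smaller reward at step $s$ leaves with probability $|\beta_s-\beta_{s-1}|/q_s$. It follows a shortest path to its partner and stays there. There are no other moves. Let $\tau$ be the last step before a departure, with $\tau=h$ if there is none. The *output* is

$$
Z=\sum_{s\le\tau}\delta_s/q_s .
$$

Both agents observe everything needed to run the routine and to compute $Z$.

**Lemma 1.** *The comparison is well defined, $|Z|\le2h$ and $\mathbb EZ=S_h$. The expected total reward of the two agents in the window is at least*

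$$
\sum_{s=1}^h(X_x^s+X_y^s)+\frac{\mathbb EZ^2}{256h}-d(x,y).\tag{1}
$$

The pair therefore obtains an unbiased estimate for the whole window and earns a bonus proportional to its second moment.

## III. Comparison Based Decentralized Policies

The team runs exponential weights over long blocks of time. Within a block it compares options at all spatial scales, with many comparisons between nearby options and few between distant ones.

### A. Motion and Option Selection Policy

Let $M=2^J$ be the least power of two with $M\ge2K-2$, so $M<4K$. Traverse a spanning tree depth first, omit the final return to the root, and pad by repeating the last vertex. This gives a sequence $w_1,\dots,w_M$ that contains every vertex and satisfies

$$
d(w_a,w_{a'})\le|a-a'|.
$$

We call the indices *sites*. Site $a$ has the position and the rewards of $w_a$. An *interval* always means a dyadic subinterval of $[M]=\{1,\dots,M\}$. An interval $v$ with at least two sites is *internal*, and its halves are $v_0$ and $v_1$. The internal intervals form $J$ levels.

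We take $2\le N\le2M$. A larger team is split into independent groups with sizes between $M$ and $2M$. Let $m$ be the largest power of two with $4m-2\le N$. Then $N<8m$ and $m\le M/2$. The $m$ intervals of size $M/m$ are called *territories*. We form $2m-1$ numbered pairs of agents.

A block has $D$ walking steps followed by $L$ *working steps*. Before and after these come communication steps, $W$ in total, with $W$ given by Lemma 2 below. The parameters are

$$
\Lambda=12J\Big(D+\frac Mm\Big),\quad \Gamma=3\Lambda+W,\quad L=\Big\lfloor\frac{\sqrt{T\Gamma}}J\Big\rfloor,\quad H=\frac{mL}{2J},\quad \eta=\frac1{2048JL}.
$$

We assume $T\ge4J^2\Gamma$, so that $2\Gamma\le L\le T$. For smaller $T$ our regret bound will be trivial.

**Definition 3 (Team policy).** A block starts with a positive probability vector $p$ on the sites. Write $\theta_v=p(v_0)/p(v)$. Every interval $v$ has a random site $\xi_v$ with law $p(\cdot\mid v)$. These sites need not be independent.

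1. *Assignment.* Territory $u$ receives $\nu_u=\lceil mp(u)\rceil$ pairs, numbered consecutively from left to right. This uses at most $2m-1$ pairs. All other agents sample $\xi_{[M]}$ throughout the working steps. A pair $k$ assigned to $u$ *serves* each internal $v$ that meets $u$, with share $s_{k,v}=p(v\cap u)/\nu_u$.

2. *Stops.* For each $v$ that it serves, the pair makes three stops:
   - both agents sample $\xi_{v_0}$ for $\lceil Hs_{k,v}\theta_v^2\rceil$ steps;
   - they compare $x=\xi_{v_0}$ with $y=\xi_{v_1}$ for $h_{k,v}=\lceil2Hs_{k,v}\theta_v(1-\theta_v)\rceil$ steps;
   - both sample $\xi_{v_1}$ for $\lceil Hs_{k,v}(1-\theta_v)^2\rceil$ steps.

3. *Timetable.* The stops are arranged in a cycle, level by level and from left to right, followed by a *rest stop* at $\xi_{[M]}$. A stop of $v\subseteq u$ that is not the first of its level is preceded by $3|v|$ transit steps. Every other stop is preceded by $D$ transit steps. The length of the rest stop makes the cycle exactly $L$ steps long.

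4. *Offset.* The pair chooses a uniformly random step of the cycle. During the walking steps it goes to the stop containing that step, or to the next stop if it is a transit step. It then performs one turn of the cycle from that step. If this cuts a comparison into two pieces, it runs Definition 2 on each piece and adds the outputs. It rounds the output for $v$ at random to an adjacent integer $Z_{k,v}$, preserving the mean.

5. *Estimate.* With $Z_v=\sum_kZ_{k,v}$ and $h_v=\sum_kh_{k,v}$, the estimate for the block is
$$
\widehat Y=\sum_{v\text{ internal}}\frac{LZ_v}{h_v}\,\psi_v,\qquad \psi_v=(1-\theta_v)\mathbf 1_{v_0}-\theta_v\mathbf 1_{v_1}.\tag{2}
$$

The vector $p_b$ used in block $b$ is determined by the earlier blocks and must satisfy

$$
p_b^*\le e^{1/T}p_b,\qquad\text{where}\quad p_b^*(a)\propto\exp\Big(\eta\sum_{b'<b}\widehat Y_{b'}(a)\Big).\tag{3}
$$

### B. Communication Policy

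An agent can send one bit per step by sampling or refraining. With $\gamma=1$ it can simultaneously read the bit of one agent of its choice. A *word* consists of $O(\log(KT))$ bits. Before the first block, agent 1 announces a uniformly random cyclic shift of the agents' indices. All roles are assigned according to the shifted indices.

Each of the $2m-1$ intervals of size at least $M/m$ is given to a different agent, its *clerk*. The clerk of a territory also handles the intervals inside it. The clerk of $v$ stores $A_{v,0}$ and $A_{v,1}$. These are the values on $v_0$ and $v_1$ of $\eta(LZ_v/h_v)\psi_v$, summed over the past blocks. Let $Q=3J^2T$.

**Definition 4 (Communication policy).** Stages 1–3 precede the walking steps, and stage 4 follows the working steps.

1. *Upward pass.* Start from $F_{\{a\}}=0$ and $\xi_{\{a\}}=a$. The clerk of each internal $v$ obtains $F$ and $\xi$ for its halves and computes
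$$
F_v=\log\big(e^{A_{v,0}+F_{v_0}}+e^{A_{v,1}+F_{v_1}}\big),\qquad \theta_v=\frac{\lceil Qe^{A_{v,0}+F_{v_0}-F_v}\rceil}{Q+1}.
$$
It sets $\xi_v=\xi_{v_0}$ with probability $\theta_v$, and $\xi_v=\xi_{v_1}$ otherwise. Values of $F$ are rounded to multiples of $1/Q$ when transmitted. The numbers $\theta_v$ define $p$.

2. *Counting.* The clerk of each territory $u$ reads the values $\theta_v$ of the intervals above it and computes $\nu_u$. An upward pass adds these counts. A downward pass tells each clerk the range of pair numbers serving its interval.

3. *Briefing.* Each agent starts at the clerk of $[M]$ and descends to its territory, if it has one. From each clerk it reads $\theta_v,\xi_v,\xi_{v_0},\xi_{v_1}$ and the relevant pair ranges. It then reads the values $\theta$ and $\xi$ inside its territory. The first member of each pair sends the offset to the second.

4. *Reporting.* The first member of pair $k$ writes its values $(Z_{k,v},h_{k,v})$ in a vector. The vector has one slot for each level above the territories, and one for each relative position of an internal interval within a territory. Unassigned pairs use zero vectors. Prefix sums over $k$ are computed by doubling [17]: for $r=0,1,\dots$, pair $k$ adds the current vector of pair $k-2^r$, if that pair exists. Each clerk subtracts two prefix sums to obtain its values $(Z_v,h_v)$.

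**Lemma 2.** *Definition 4 can be carried out with $\gamma=1$ in*
$$
W=\lceil CJ(J+M/m)\log(KT)\rceil
$$
*steps per block. It supplies the agents with the data required by Definition 3, and (3) holds.*

### C. Regret Analysis

The next lemma shows that the team earns back the entire variance term of exponential weights. Let $Y(a)$ be the total reward of site $a$ over the working steps of a block.

**Lemma 3.** *The timetables are feasible. Conditionally on the earlier blocks,*

$$
\mathbb E\widehat Y(a)=Y(a)-\langle p,Y\rangle,\qquad \langle p,\widehat Y\rangle=0,\qquad |\widehat Y(a)|\le2JL.
$$

*Count only the rewards collected at stops, and those of unassigned agents in working steps. Their expected total, divided by $N$, is at least*

$$
\langle p,Y\rangle+\eta\,\mathbb E\langle p,\widehat Y^2\rangle-2\Lambda.\tag{4}
$$

**Theorem 1 (Teams).** *Let Assumption 1 hold, with $N\ge2$ and $\gamma\ge1$. Then*

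$$
c\min\Big\{T,\sqrt{(D+K/N)T}\Big\}\;\le\;R^*(T)\;\le\;C(\log K)^2\sqrt{(D+K/N)\,T\log(KT)}.
$$

*The team policy attains the upper bound with $\gamma=1$. The lower bound holds even for centrally controlled teams.*

**Remark 1.** If $\gamma=N-1$ and the agents share a random seed, each can compute everything itself and we may take $W=0$. The proof then gives $C\sqrt{(D+K/N)T\log^3K}$, which is of exact order $\sqrt T$ on a fixed graph.

Without communication the relevant parameter is the independence number. It enters through the following lemma, which combines symmetric Sinkhorn scaling [18] with an inequality familiar from feedback graphs [19].

**Lemma 4.** *For every positive probability vector $p$ on the vertices there is a Markov matrix $P$, reversible with respect to $p$, that moves only between equal or adjacent vertices and satisfies $\operatorname{tr}P^2\le\alpha$.*

**Theorem 2 (No communication).** *Let Assumption 1 hold, with $N=1$ or $\gamma=0$. Put $\rho=\min\{T,\sqrt{KT}+(\alpha-1)^{1/3}T^{2/3}\}$. Then*

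$$
c\rho/\log T\le R^*(T)\le C\rho\log K.
$$

We finally show that the square-root guarantee is compatible with logarithmic regret under a margin. The policy uses log-barrier mirror descent with restarts, in the spirit of [20], and monitors its own movement, as in [8]. Write

$$
\lambda=K\log T,\qquad \mathcal B(u,p)=\sum_i\Big(\frac{u_i}{p_i}-1-\log\frac{u_i}{p_i}\Big).
$$

**Definition 5 (Pair policy).** Two agents always sample and read each other. They play rounds, grouped into phases $k=0,1,\dots$. In phase $k$, each round has a window of $h_k=2^{k+1}D$ steps, and $\eta_k=1/(512h_k)$. Each phase starts from the uniform vector on the vertices.

In round $b$ the agents independently draw $x_b,y_b\sim p_b$ and walk there during the $D$ steps before the window. The first window starts at step $D+1$.

- If $x_b\ne y_b$, they run the comparison with output $Z_b$. A gap of $D$ steps precedes the next window.
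- If $x_b=y_b$, they set $Z_b=0$. The next window follows immediately, and they stay put until its walk begins.

With $g_b=Z_b\mathbf 1_{\{x_b\}}/p_b(x_b)$, the next vector $p_{b+1}$ maximizes $\eta_k\langle p,g_b\rangle-\mathcal B(p,p_b)$ over probability vectors.

A round is *active* if it is the first round, if $x_b\ne y_b$, or if $(x_b,y_b)\ne(x_{b-1},y_{b-1})$. Phase $k$ ends after $\lceil\lambda h_k/D\rceil$ active rounds. A round is begun only if its window starts by step $T$.

**Theorem 3.** *Under Assumption 1, the pair policy gives $R_j(T)\le C\sqrt{DKT\log T}$ for both agents. Suppose instead that the reward vectors $X^t\in[0,1]^K$ are random and independent over time, with $\mathbb E(X_{i_*}^t-X_i^t)\ge\Delta>0$ for all $t$ and $i\ne i_*$. Then the same policy gives*

$$
\mathbb E\sum_{t=1}^T\big(X^t_{i_*}-X^t_{\varphi_j^t}\big)\le\frac{CDK\log T}{\Delta}.
$$

The means may change with $t$, and travel is included. The dependence on the margin is $1/\Delta$, in contrast with the $1/\Delta^2$ lower bound of [8] for a single learner.

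## IV. Examples

The table lists the minimax regret per agent for $T\ge K$, up to logarithmic factors.

| Spatial graph | No communication | $N\ge2$, $\gamma\ge1$ |
|---|---|---|
| Complete graph | $\sqrt{KT}$ | $\sqrt{(1+K/N)T}$ |
| Two cliques joined by an edge | $\sqrt{KT}+T^{2/3}$ | $\sqrt{(1+K/N)T}$ |
| Star | $K^{1/3}T^{2/3}$ | $\sqrt{(1+K/N)T}$ |
| Square lattice | $K^{1/3}T^{2/3}$ | $\sqrt{(\sqrt K+K/N)T}$ |
| Path | $K^{1/3}T^{2/3}$ | $\sqrt{KT}$ |

On every graph that is not complete, the second agent changes the exponent of $T$. Further agents help until $N$ is of order $K/D$. On a square lattice, the type of graph simulated in [1], this threshold is $\sqrt K$.

The star also covers the standard bandit with unit switching costs. Suppose that $N\ge2$ players can exchange messages, and that each pays for its own losses and switches. By Theorem 1 and inequality (9) in the appendix, each can achieve regret $\widetilde O(\sqrt{(1+K/N)T})$.

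## V. Conclusion

We have determined how team size, communication and mobility affect the worst-case regret of mobile bandit agents. One in-neighbor reduces the exponent from $2/3$ to $1/2$, and additional in-neighbors can improve only logarithmic factors. Those factors remain open. The results concern rewards that do not react to the agents, and Theorem 1 uses each agent's freedom to choose its in-neighbor.

## Appendix

### A. Regret Bounds for Teams

**Proof of Lemma 1.** The case $x=y$ is trivial, so let $x\ne y$. The numbers $\beta_s$ and $q_s$ depend only on the rewards, and are defined whether or not the agents observe them.

If $\delta_s\ge0$, then at step $s$ the minimum $S^-$ is unchanged and the maximum $S^+$ grows by an amount in $[0,\delta_s]$. The case $\delta_s\le0$ is symmetric. Hence $\beta_s-\beta_{s-1}$ has the sign of $\delta_s$ and absolute value at most $1/(2h)$. It follows that $q_s\ge1/2$ and that the leaving probabilities are at most one.

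By induction, $\mathbb P(\tau\ge s)=q_s$. This gives $\mathbb EZ=S_h$, and clearly $|Z|\le2h$. The weights $\omega_s=1/q_s$ are nondecreasing and at most $2$. With $\omega_0=0$ we have $Z=\sum_{s\le\tau}(\omega_s-\omega_{s-1})(S_\tau-S_{s-1})$. Therefore, for every outcome,

$$
Z^2\le4(S_h^+-S_h^-)^2\le8\big((S_h^+)^2+(S_h^-)^2\big).\tag{5}
$$

A departure after step $s$ has unconditional probability $|\beta_s-\beta_{s-1}|$. It is directed toward $x$ exactly when this increment is positive. Suppose first that travel is instantaneous. At step $s$, the probability that both agents are at $x$, minus the probability that both are at $y$, is then $\beta_{s-1}$. Their expected total reward at that step is $X_x^s+X_y^s+\beta_{s-1}\delta_s$. Actual travel loses at most $d(x,y)-1$ over the whole window.

We now follow [15]. Whenever $S^+$ increases at step $s$, we have $S_s=S_s^+$. Summation by parts gives

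$$
\sum_sS_{s-1}^+\delta_s=S_h^+S_h-\sum_sS_s^+(S_s^+-S_{s-1}^+)\le S_h^+S_h-\tfrac12(S_h^+)^2\le S_h^2-\tfrac14(S_h^+)^2.
$$

Applied to $-\delta$, this gives $\sum_sS^-_{s-1}\delta_s\le S_h^2-\frac14(S_h^-)^2$. Also,

$$
4\sum_sS_{s-1}\delta_s=2S_h^2-2\sum_s\delta_s^2\ge2S_h^2-2h.
$$

Combining these three inequalities with (5),

$$
8h\sum_s\beta_{s-1}\delta_s\ge\tfrac14\big((S_h^+)^2+(S_h^-)^2\big)-2h\ge\tfrac1{32}\mathbb EZ^2-2h.
$$

Dividing by $8h$ and subtracting the travel loss proves (1). ∎

**Proof of Lemma 2.** *Accuracy.* Let $F_v^*$ be given by the recursion of stage 1 without rounding. The terms of (2) that belong to intervals strictly containing $v$ are constant on $v$. Hence

$$
\theta_v^*:=\frac{p^*(v_0)}{p^*(v)}=\sigma\big(A_{v,0}+F^*_{v_0}-A_{v,1}-F^*_{v_1}\big),\qquad \sigma(z)=\frac1{1+e^{-z}}.
$$

The recursion is 1-Lipschitz in the maximum norm, so every computed or transmitted $F_v$ is within $J/Q$ of $F_v^*$. Let $\widetilde\theta_v=e^{A_{v,0}+F_{v_0}-F_v}\in(0,1)$. Since $\log\sigma$ and $\log(1-\sigma)$ are 1-Lipschitz,

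$$
\theta_v^*\le e^{2J/Q}\widetilde\theta_v,\qquad 1-\theta_v^*\le e^{2J/Q}(1-\widetilde\theta_v).
$$

The definition of $\theta_v$ gives $\widetilde\theta_v\le(1+1/Q)\theta_v$ and $1-\widetilde\theta_v\le(1+1/Q)(1-\theta_v)$. Multiplying over the $J$ levels yields $p^*\le e^{3J^2/Q}p$, which is (3). By induction from the sites upward, $\xi_v$ has law $p(\cdot\mid v)$.

*Reporting.* The pairs serving $v$ have consecutive numbers and store their data for $v$ in the same slot. A difference of two prefix sums therefore gives $(Z_v,h_v)$ exactly.

*Cost.* We have $|Z_{k,v}|\le2h_{k,v}\le2T$, so $|A_{v,0}|,|A_{v,1}|\le T$ and $|F_v|\le J(T+2)$. Thus every transmitted quantity fits in a word. Measure time in word transmissions, with all agents acting in parallel.

- Stages 1 and 2 take $O(J)$ transmissions.
- Stage 3 takes $O(J+M/m)$. Each clerk repeats its record, and any number of agents may read the same clerk.
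- Stage 4 has at most $J$ doubling rounds and two final reads, each with vectors of $O(J+M/m)$ words.

In every transmission each agent sends at most one word and reads at most one agent. This gives the stated $W$. ∎

**Proof of Lemma 3.** The shares of one pair on any level sum to $p(u)/\nu_u\le1/m$. The shares of all pairs in a given $v$ sum to $p(v)$. Consequently

$$
H\sum_vs_{k,v}\le L/2,\qquad h_v\ge2Hp(v)\theta_v(1-\theta_v).\tag{6}
$$

*Feasibility.* Consider a stop of $v\subseteq u$ that is not first on its level. The previous stop belongs to $v$ or to its left neighbor $v^-$. It ends with each agent within distance $|v|$ of a site of $v^-\cup v$. So $3|v|$ transit steps suffice.

The transit steps total at most $J(3D+9M/m)+D$. Rounding up the stop lengths adds at most $3JM/(2m)$. Together these are less than $\Lambda$. The rest stop therefore has length at least

$$
L-H\sum_vs_{k,v}-\Lambda\ge0.
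$$

All lengths in the timetable depend on $p$ alone, and not on the sites $\xi_v$.

*The estimate.* Write $\overline Y(v)$ for the mean of $Y$ under $p(\cdot\mid v)$. Because the offset is uniform, a stop of length $h$ contains each working step with probability $h/L$. Lemma 1 then gives

$$
\mathbb E\,\frac{LZ_v}{h_v}=\mathbb E\big[Y(\xi_{v_0})-Y(\xi_{v_1})\big]=\overline Y(v_0)-\overline Y(v_1).
$$

If $a$ lies in the half $v'$ of $v$, then

$$
\big(\overline Y(v_0)-\overline Y(v_1)\big)\psi_v(a)=\overline Y(v')-\overline Y(v).
$$

These terms telescope over the intervals containing $a$, so $\mathbb E\widehat Y(a)=Y(a)-\langle p,Y\rangle$. Since $|Z_v|\le2h_v$, we also have $|\widehat Y(a)|\le2JL$.

In $L^2(p)$ the functions $\psi_v$ have mean zero, are orthogonal, and have squared norms $p(v)\theta_v(1-\theta_v)$. By (6) and the Cauchy–Schwarz inequality,

$$
\langle p,\widehat Y^2\rangle\le\frac{L^2}{2H}\sum_v\frac{Z_v^2}{h_v}\le\frac{JL}m\sum_{k,v}\frac{Z_{k,v}^2}{h_{k,v}}.\tag{7}
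$$

*The reward.* First count each comparison only by the first term of (1). Drop the ceilings, which is allowed because rewards are nonnegative. The three stops of pair $k$ for $v$ then earn in expectation at least

$$
\frac{2Hs_{k,v}}L\Big[\theta_v^2\overline Y(v_0)+\theta_v(1-\theta_v)\big(\overline Y(v_0)+\overline Y(v_1)\big)+(1-\theta_v)^2\overline Y(v_1)\Big]=\frac{2Hs_{k,v}}L\overline Y(v).
$$

Add the rest stop and use $\langle p,Y\rangle\le L$. The pair earns at least

$$
2\langle p,Y\rangle+\frac{2H}L\sum_vs_{k,v}\big(\overline Y(v)-\langle p,Y\rangle\big)-2\Lambda.
$$

The middle term vanishes when summed over $k$, because $\sum_vp(v)(\overline Y(v)-\langle p,Y\rangle)=0$ on each level. An unassigned agent earns $\langle p,Y\rangle$ in expectation.

Now include the other two terms of (1). For a comparison cut into pieces of lengths $h'$ and $h''$, with outputs $Z'$ and $Z''$,

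$$
\frac{(Z'+Z'')^2}{h'+h''}\le\frac{(Z')^2}{h'}+\frac{(Z'')^2}{h''}.
$$

Random rounding raises a second moment by at most $1/4$, and a pair has at most $JM/m$ comparison stops. The distances in its comparisons total at most $J(D+M/m)+D$, including a possible cut. These two costs together are at most $\Lambda$. As there are at most $N/2$ pairs, the team earns at least

$$
N\langle p,Y\rangle+\frac1{256}\,\mathbb E\sum_{k,v}\frac{Z_{k,v}^2}{h_{k,v}}-\frac32N\Lambda.
$$

Divide by $N$, and use (7) and $N<8m$, to obtain (4). ∎

**Proof of Theorem 1.** *Upper bound.* We show that $R_j(T)\le CJ\sqrt{T\Gamma}$. If $T<4J^2\Gamma$, this follows from $R_j(T)\le T$. Otherwise the horizon is covered by $B\le2T/L\le T$ blocks. Put

$$
\Phi_b=\log\sum_a\exp\Big(\eta\sum_{b'\le b}\widehat Y_{b'}(a)\Big).
$$

By (3), Lemma 3 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$,

$$
\Phi_b-\Phi_{b-1}=\log\langle p_b^*,e^{\eta\widehat Y_b}\rangle\le\frac1T+\eta^2\langle p_b,\widehat Y_b^2\rangle.
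$$

We have $\Phi_0=\log M$ and $\Phi_B\ge\eta\sum_b\widehat Y_b(a)$. Summing and taking expectations gives, for every site $a$,

$$
\sum_bY_b(a)\le\frac{1+\log M}\eta+\sum_b\mathbb E\Big[\langle p_b,Y_b\rangle+\eta\langle p_b,\widehat Y_b^2\rangle\Big].
$$

By (4), the last sum exceeds the average counted reward per agent by at most $2\Lambda B$.

The law of the counted reward of a given role depends neither on the initial shift nor on the starting positions. Each agent has a uniformly random role, so its expected counted reward equals this average. There are at most $J+1+B(D+W)$ non-working steps. Since every vertex occurs as a site,

$$
R_j(T)\le4096J^2L+B\Gamma+J+1\le CJ\sqrt{T\Gamma}.
$$

Finally, $J\le C\log K$ and $\Gamma\le CJ^2(D+M/m)\log(KT)$. If the team was not split, then $M/m\le32K/N$. If it was split, then $M/m\le8$ in every group. In both cases $D+M/m\le C(D+K/N)$, and the upper bound follows.

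*Lower bound from travel.* Let $\ell=\min\{D,T\}$ and choose vertices $x,y$ at distance $\ell$. Use $n=\lfloor T/\ell\rfloor$ periods of $\ell$ steps. In each period a fair coin selects $x$ or $y$ to pay $1$. All other rewards are $0$.

An agent's position $z$ in the first step of a period is independent of that period's coin. In the two cases it earns at most $(\ell-d(z,x))_+$ and $(\ell-d(z,y))_+$. By the triangle inequality these sum to at most $\ell$. Its expected total reward is therefore at most $n\ell/2$.

The better of $x$ and $y$ earns $\ell(n+|\Sigma|)/2$, where $\Sigma$ is a sum of $n$ independent signs. The second and fourth moments of $\Sigma$ give $\mathbb E|\Sigma|\ge\sqrt{n/3}$. Since $n\ge T/(2\ell)$, we get $R^*(T)\ge\frac15\sqrt{\ell T}$.

*Lower bound from observation.* This is the standard argument of [3], [21]. Let $\epsilon=\min\{1/4,\sqrt{K/(32NT)}\}$. Under $\mathbb P_0$ all rewards are independent Bernoulli$(1/2)$ variables. Under $\mathbb P_i$ the mean of option $i$ is raised to $1/2+\epsilon$.

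Let $O_i$ count the steps in which some agent samples $i$, so $\sum_iO_i\le NT$. The relative entropy between the laws of the team's history under $\mathbb P_0$ and $\mathbb P_i$ is at most $4\epsilon^2\mathbb E_0O_i$. Let $T_i$ count the samples of $i$ by a fixed agent. The inequalities of Pinsker and Jensen give

$$
\frac1K\sum_i\mathbb E_iT_i\le\frac TK+T\sqrt{\frac{2\epsilon^2NT}K}\le\frac{3T}4.
$$

The expected regret under $\mathbb P_i$ is at least $\epsilon(T-\mathbb E_iT_i)$. Hence

$$
R^*(T)\ge\epsilon T/4\ge c\min\{T,\sqrt{KT/N}\}.\tag{8}
$$

Neither lower bound restricts communication. The larger of the two proves the claim. ∎

### B. Regret Bounds without Communication

**Proof of Lemma 4.** Let $A$ be the adjacency matrix with ones added on the diagonal. The function

$$
f(z)=\tfrac12\sum_{i,k}A_{ik}e^{z_i+z_k}-\sum_ip_iz_i
$$

is at least $\sum_i(\frac12e^{2z_i}-p_iz_i)$, so it has a minimizer. At the minimizer put $u_i=e^{z_i}$ and $U=Au$. Then $u_iU_i=p_i$ for all $i$.

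Define $P_{ik}=A_{ik}u_k/U_i$. This is a Markov matrix, and $p_iP_{ik}=A_{ik}u_iu_k$ is symmetric. Using $2/(U_iU_k)\le U_i^{-2}+U_k^{-2}$ and symmetry,

$$
\operatorname{tr}P^2=\sum_{i,k}\frac{A_{ik}u_iu_k}{U_iU_k}\le\sum_{i,k}\frac{A_{ik}u_iu_k}{U_i^2}=\sum_i\frac{u_i}{U_i}.
$$

Give the vertices independent exponential clocks with rates $u_i$. The vertices that ring before all their neighbors form an independent set. Its expected size is the last sum, which is therefore at most $\alpha$. ∎

**Proof of Theorem 2.** It suffices to consider one agent.

*Upper bound.* If $\alpha=1$, the graph is complete and Exp3 [3] has regret at most $C\sqrt{KT\log K}$. If $\alpha\ge2$ and $T<\alpha$, the bound is trivial. So let $2\le\alpha\le T$. We combine Lemma 4 with resampling at several spatial scales, an idea from [7].

Alternate vertices of a shortest path are independent, so $D<2\alpha$. Let $k_*\ge0$ be least with $2^{k_*}\ge D$. For $0\le k\le k_*$ and $r=2^k$, choose a maximal set of centers at mutual distance at least $2r+2$. Assign each vertex to a nearest center. This gives a partition $\mathcal P_k$ whose cells have diameter at most $6r$ in the metric $d$. The partition $\mathcal P_{k_*}$ has one cell.

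If there are at least two centers, a shortest path of length $r$ starts at each. Alternate vertices of all these paths form one independent set, with more than $r/2$ vertices per center. Since also $r\le4\alpha$, in all cases

$$
|\mathcal P_k|\le4\alpha2^{-k}.
$$

Let $h=\lceil(T/\alpha)^{1/3}\rceil$. Number the working steps $s=0,1,\dots$ and divide them into blocks of $h2^{k_*}$. A block uses a fixed vector $p$ and the matrix $P$ of Lemma 4. If $h$ divides $s$, then before working step $s$ the agent does the following:

- It finds the largest $k\le k_*$ such that $h2^k$ divides $s$.
- It redraws its position from $p$ conditioned on its current cell of $\mathcal P_k$.
- It spends exactly $6\cdot2^k$ non-working steps getting there.

In every working step it moves according to $P$ and samples. The working steps occur at deterministic times. Given the earlier blocks, the position $n^s$ has law $p$. Up to time $T$ there are at most $12D+6(k_*+1)T/h$ non-working steps.

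For each block, the estimate

$$
\widehat\ell_i=\sum_s(1-X_i^s)\,\mathbb I\{n^s=i\}/p_i
$$

is unbiased for the loss of $i$. Here the sum is over the block's working steps up to time $T$. Let $P_{s,s'}$ be the transition matrix from the earlier of two such steps to the later. Then

$$
\mathbb E\langle p,\widehat\ell^{\,2}\rangle\le\sum_{s,s'}\sum_i\frac{\mathbb P(n^s=n^{s'}=i)}{p_i}=\sum_{s,s'}\operatorname{tr}P_{s,s'}.
$$

Each $P_{s,s'}$ is a product of contractions of $L^2(p)$. Its trace has three bounds.

- It is always at most $K$.
- If $|s-s'|\ge2$, the product contains $P$ twice. The trace is then at most the squared Hilbert–Schmidt norm of $P$, which is $\operatorname{tr}P^2\le\alpha$.
- If $|s-s'|\ge h2^k$, the product contains a conditional expectation of rank at most $4\alpha2^{-k}$. The trace of a contraction is at most its rank.

Group the gaps $|s-s'|$ dyadically. The double sum is then at most $V=3K+8h\alpha(k_*+1)$ per working step.

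Choose $p$ by exponential weights on the estimates, with rate $\eta'$. Since the estimates are nonnegative, the usual potential argument bounds the regret on working steps by $(\log K)/\eta'+\eta'TV/2$. Optimizing $\eta'$ gives

$$
R_j(T)\le\sqrt{2TV\log K}+12D+6(k_*+1)T/h\le C\big(\sqrt{KT}+\alpha^{1/3}T^{2/3}\big)\log K.
$$

Since $\alpha\le2(\alpha-1)$, this proves the upper bound.

*Lower bound.* Inequality (8) with $N=1$ gives $c\min\{T,\sqrt{KT}\}$. This settles the cases $\alpha=1$ and $T<6$. For the rest we use Theorem 2 of [5], together with Yao's principle:

> Let $k\ge2$ and $T\ge\max\{k,6\}$. For every randomized $k$-armed bandit player there are losses $\ell_i^t\in[0,1]$, fixed in advance, for which its expected regret plus its expected number of switches is at least $k^{1/3}T^{2/3}/(100\log_2T)$. The first action counts as a switch.

Take an independent set $I$ of size $k=\min\{\alpha,T\}$. Set $X_i^t=1-\ell_i^t/2$ on $I$, and $X_i^t=0$ elsewhere. A bandit player can simulate the agent by always playing the vertex of $I$ that the agent has sampled most recently, including the current step. It plays a fixed vertex before the first such sample.

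Call a step *idle* if the agent does not sample in $I$. In a non-idle step, the agent's shortfall from reward $1$ is half the player's loss. In an idle step it exceeds half the player's loss by at least $1/2$. Every switch after step 1 is immediately preceded by an idle step, because $I$ is independent. Therefore

$$
\mathbb E[\text{player's regret}+\text{number of switches}]\le2R_j(T)+1.\tag{9}
$$

The cited theorem now gives the term of order $T^{2/3}/\log T$. The additive constant in (9) is absorbed by (8). ∎

### C. Logarithmic Regret under a Margin

**Proof of Theorem 3.** Fix the rewards and a vertex $i$. Let $u$ be the mixture of the point mass at $i$, with weight $1-1/T$, and the uniform vector. Then $\mathcal B(u,p)\le\lambda$ when $p$ is uniform.

In phase $k$, the optimality condition for $p_{b+1}$ reads

$$
\eta_k\langle u-p_{b+1},g_b\rangle=\mathcal B(u,p_b)-\mathcal B(u,p_{b+1})-\mathcal B(p_{b+1},p_b).
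$$

Put $z=\eta_kZ_b$, so $|z|\le1/2$. Then

$$
\eta_k\langle p_{b+1}-p_b,g_b\rangle-\mathcal B(p_{b+1},p_b)\le\sup_{r>0}\{(r-1)z-(r-1-\log r)\}=-z-\log(1-z)\le z^2.
$$

Adding these relations and summing over the phase gives

$$
\sum_{b\in\text{phase }k}\big(\langle u-p_b,g_b\rangle-\eta_kZ_b^2\big)\le512\lambda h_k.\tag{10}
$$

Let $Y_b$ be the vector of total rewards in window $b$. The existence of round $b$, its window, its phase and $p_b$ are all determined by the earlier rounds. Let $\mathbb E_b$ denote expectation given those rounds. By Lemma 1,

$$
\mathbb E_b\langle u-p_b,g_b\rangle=\langle u-p_b,Y_b\rangle.
$$

The two agents are exchangeable within a round. Ignoring the early walk that occurs when $x_b=y_b$, Lemma 1 shows that each earns in expectation at least

$$
\langle p_b,Y_b\rangle+\eta_k\mathbb E_bZ_b^2-\tfrac D2\,\mathbb P_b(x_b\ne y_b).
$$

Let $A$ be the number of active rounds and $\kappa$ the last phase begun, with $\kappa=0$ if there are no rounds. Early walks cost at most $DA$, since the agents walk only before an active round. At most $D(A+1)$ steps lie outside the windows. Replacing $i$ by $u$ costs at most $1$. Hence (10) yields

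$$
\sum_tX_i^t-\mathbb E\sum_tX^t_{\varphi_j^t}\le1+D+\mathbb E\sum_{k\le\kappa}\Big(512\lambda h_k+3D\Big\lceil\frac{\lambda h_k}D\Big\rceil\Big)\le C\lambda\,\mathbb Eh_\kappa.
$$

Let $U$ count the steps up to $T$ that lie in windows with $(x_b,y_b)\ne(i,i)$. Suppose $\kappa\ge1$ and put $h=h_{\kappa-1}$. Phase $\kappa-1$ is complete and its windows end by step $T$. For each of its active rounds, except possibly the first round of the phase, either that round or its predecessor has a draw different from $(i,i)$. So the phase has at least $(\lambda h/D-1)/2\ge\lambda h/(4D)$ such draws, and $U\ge\lambda h^2/(4D)$.

In all cases, therefore, $h_\kappa\le2D+4\sqrt{DU/\lambda}$. By Jensen's inequality,

$$
\sum_tX_i^t-\mathbb E\sum_tX^t_{\varphi_j^t}\le C\Big(D\lambda+\sqrt{D\lambda\,\mathbb EU}\Big).\tag{11}
$$

Since $U\le T$, this proves the first claim when $D\lambda\le T$. When $D\lambda>T$ the claim is trivial.

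For the second claim take $i=i_*$. Inequality (11) remains valid after averaging over the rewards, again by Jensen's inequality. Let $\overline R$ be the larger of the two agents' expected regrets against $i_*$. Let $O_j$ count the steps that agent $j$ spends away from $i_*$. The position $n_j^t$ is independent of $X^t$, so $\Delta\,\mathbb EO_j\le\overline R$.

In a window with $x_b\ne y_b$, both agents are still at their drawn vertices at any given step with probability at least $1/2$. One of them is then away from $i_*$. In a window with $x_b=y_b\ne i_*$, both are away from $i_*$ throughout its first half. Thus

$$
\mathbb EU\le2\,\mathbb E(O_1+O_2)\le4\overline R/\Delta.
$$

Substituting in (11) gives $\overline R\le CD\lambda+C\sqrt{D\lambda\overline R/\Delta}$. Since $\Delta\le1$, it follows that $\overline R\le CD\lambda/\Delta$. ∎
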